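# A Global Analysis of Quadratic Programs in Even Dimension without Enumerating the Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an even number $n\ge4$ of variables. We give a randomized procedure for rational quadratic programs with an arbitrary Hessian, $m$ constraints and $L$-bit coefficients. It finds an exact global minimum or a halfline of unboundedness in time $O(m^{n/2-\gamma})L^{O(1)}$, where $\gamma=\gamma(n)>0$. This is faster than enumerating the faces of the constraint set when $L$ is at most a small power of $m$. A bound of the same form holds for testing whether the polyhedron contains a point satisfying a fixed number of weak polynomial inequalities of fixed degree.

## 1. Introduction

We consider the quadratic program

$$\text{minimize: } f(x)=\tfrac12x^TDx+c^Tx\qquad\text{subject to: } Ax\le b\tag{1}$$

with $n$ variables and $m$ constraints. Each coefficient is a rational number of at most $L$ bits, where $L\ge\log m$. The matrix $D$ may be indefinite, and the constraint set may be degenerate or unbounded.

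Eaves [7] and Perold [16] gave finite procedures that return either a global minimum of (1) or a feasible halfline on which $f$ is unbounded below. For fixed $n\ge4$, the best bound we know for this task is $O(m^{\lfloor n/2\rfloor})L^{O(1)}$. It is obtained by constructing all faces [4] and examining a stationary point of each, as in [18]. There can be $\Theta(m^{\lfloor n/2\rfloor})$ faces [14], so a smaller exponent requires that most of them never be visited.

**1.1 Theorem:** *For every even $n\ge4$ there are $\gamma>0$ and a randomized procedure, running in time $O(m^{n/2-\gamma})L^{O(1)}$, with the following property. With probability at least $2/3$ it correctly reports that (1) is infeasible, or returns an exact global minimizer, or returns a feasible halfline on which $f\to-\infty$.*

**1.2 Theorem:** *Fix an even $n\ge4$ and bounds on the number and degrees of polynomials $q_1,\dots,q_s$ with $L$-bit rational coefficients. For some $\gamma>0$ depending on these constants, one can decide in time $O(m^{n/2-\gamma})L^{O(1)}$, correctly with probability at least $2/3$, whether some $x$ satisfies $Ax\le b$ and $q_j(x)\le0$ for all $j$.*

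Theorem 1.2 includes the decision form of polynomial minimization, and of (1) with a fixed number of additional nonconvex quadratic constraints. The constant $\gamma$ is very small, and the bounds beat enumeration only when $L$ is at most a small power of $m$. We obtain no improvement for odd $n$.

Our approach is to show that a polytope with nearly $m^{n/2}$ faces and short coefficients looks, almost everywhere, like a product of polygons. Its middle-dimensional faces then lie in long runs of cubes. The same few constraints recur in many runs, so a precomputed table minimizes $f$ over a whole run at once.

Other finite methods for (1) are given in [11, 17]. Ari and Hildebrand [1] treat integer variables with exponent $O(n)$. Bienstock and Michalka [3] treat ball constraints in time depending on the number of faces. Knauer, König and Werner [12] use products of polygons to exclude an exponent $o(n)$ under the Exponential Time Hypothesis.

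The closest geometric work is that of Nevo, Santos and Wilson [15], on Erickson's conjecture about non-simplicial facets. Their simple 4-polytopes with $\Theta(m^{3/2})$ triangles show that many exceptions to the product structure can occur. We borrow the sampling arguments of Clarkson and Shor [6], the counting of vertices by a linear function that underlies the Upper Bound Theorem [14], and Yao's device [19] of preprocessing small groups heavily.

## 2. Notation

Put $n=2k$. Implied constants may depend on $k$, and $m$ is large.

A *constraint* is an affine function $h$, which is satisfied where $h\ge0$. Outside (1), the letters $a,b,c$ also denote constraints. We say that $h$ *meets* a set if it vanishes somewhere on it.

A *system* is a set $H$ of at most $m$ constraints with $O(L)$-bit coefficients such that:

- members having a common zero have linearly independent gradients;
- $H$ contains a distinguished set $H_0$ of $n+1$ constraints bounding a simplex.

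For $J,S\subseteq H$, let $P(S)$ be the polytope defined by $S\cup H_0$, and let $F_J(S)$ be its subset where all members of $J$ vanish. Write $F_J=F_J(H)$, and write $J+b$ for $J\cup\{b\}$. A nonempty $F_J(S)$ is a simple polytope of dimension $n-|J|$.

A *transversal* of $k$ sets consists of one member of each. We call the index of a set its *direction*.

## 3. Preliminary Results

The first four lemmas are known.

**3.1 Lemma** [14]: *A $d$-polytope with $N$ facets has $O(N^{\lfloor d/2\rfloor})$ faces. Hence for $d=2k$ each facet has $O(N^{k-1})$ faces, and an affine function takes both signs on only $O(N^{k-1})$ faces.*

**3.2 Lemma** [13]: *For $1<Q\le N/2$, any $N$ points of $R^d$ can be partitioned into classes of size $\Theta(N/Q)$ so that every linear form has nonconstant sign on only $O(Q^{1-1/d})$ classes.*

**3.3 Lemma** (by Jensen's inequality; compare [8]): *Let an event in a product of $k$ probability spaces have probability $\rho$. Draw $s$ independent samples from each factor. Then all $s^k$ transversals lie in the event with probability at least $\rho^{s^k}$.*

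**3.4 Lemma:** *The following time bounds hold up to factors $L^{O(1)}$.*

(i) [6] *For any fixed $\theta>0$, $N$ constraints can be preprocessed in expected time $O(N^{k+\theta})$ so that the $t$ constraints violated at a query point are listed in time $O(\log N+t)$.*

(ii) [5] *Fix a first-order formula over the reals relating an object to a query, each given by $O(1)$ numbers. Then $N$ objects can be preprocessed in time $N^{O(1)}$ so that a stored list of the objects related to a query is located in time $(\log N)^{O(1)}$.*

(iii) [10, Chapter 6] *Given a separation oracle for a polytope defined by $O(L)$-bit constraints, one can test it for emptiness, optimize a linear function, and write an $O(L)$-bit point as a convex combination of at most $n+1$ vertices. Each task takes $L^{O(1)}$ oracle calls.*

Cutting off a query in (i) tests feasibility. A binary tree of such structures then finds one violated constraint in time $(L\log N)^{O(1)}$. Queries in (i) and (ii) use only sign tests, so their coordinates may be algebraic of bounded degree.

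**3.5 Lemma:** *Suppose the facets of a simple $k$-polytope are colored with $k$ colors so that every vertex lies on one facet of each color. Then there are at least $2^k$ vertices. If there are exactly $2^k$, then each color has two facets, and every choice of one facet per color gives a vertex.*

*Proof.* The facets of any one color partition the vertices, and there are at least two of them. Apply induction to these facets. ∎

In the case of equality we call the polytope a *cube*.

In the rest of this section $H$ is a system and $\kappa=m^\delta\ge L$, where $\delta>0$ is sufficiently small. Fix a small $\varepsilon=\varepsilon(k)>0$.

Call $A_1,\dots,A_k\subseteq H$ *aligned* if, in suitable affine coordinates $(x_1,y_1,\dots,x_k,y_k)$ and after positive scaling, all $a,a'\in A_i$ satisfy

$$\nabla a=e(y_i)-t_a\,e(x_i)+\varphi_a,\qquad |t_a|,|\varphi_a|\le\varepsilon,\qquad|\varphi_a-\varphi_{a'}|\le\varepsilon|t_a-t_{a'}|.$$

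Here $e(\cdot)$ is a coordinate vector, and the $t_a$ for $a\in A_i$ are distinct $O(L)$-bit rationals. We order $A_i$ by $t_a$. Note that

$$\nabla(a-a')=(t_{a'}-t_a)\,(e(x_i)+O(\varepsilon)).\tag{2}$$

**3.6 Lemma:** *Let $T\subseteq H^k$ consist of at least $m^k/\kappa$ tuples $\sigma$ of distinct constraints with $F_\sigma\ne\emptyset$. Then there are aligned sets with $|T\cap(A_1\times\dots\times A_k)|\ge m^k/\kappa^{O(1)}$.*

*Proof.* Fix a rational $\xi>0$ much smaller than $\varepsilon$. For $\sigma\in T$ choose an $O(L)$-bit point $p_\sigma$ in the relative interior of $F_\sigma$. The values $h(p_\sigma)$ for $h\notin\sigma$ lie between $2^{-O(L)}$ and $2^{O(L)}$.

*Step 1: a grid with stable slacks.* Put $r=\lceil\kappa^{5^k+2}\rceil$ and $Q=r^{(n+1)^2}$. Apply Lemma 3.2 to the coefficient vectors of $H$. Independently for each direction $i$, let $C_i$ be the class of a uniformly random constraint, and draw five independent *rows* from $C_i$. By Lemma 3.3 and Jensen's inequality, all transversals lie in $T$ with probability at least $\kappa^{-5^k}$.

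Fix the positions of two rows $o,a$ in direction $i$. Fix also two transversals $\sigma=\tau+b$ and $\sigma'=\tau+b'$ that contain $a$ and differ in one direction $j\ne i$. For a number $\theta$ put $h=o-\theta$. We claim that

$$\Pr[\sigma,\sigma'\in T\text{ and }h(p_\sigma)>0>h(p_{\sigma'})]=O(1/r).\tag{3}$$

Draw $r$ further rows in each direction, from $C_i$ in direction $i$ and from $H$ in the others. Call their set $R$. The $O(r^n)$ vertices of $F_\tau(R)\cap\{h\le0\}$ are independent of $C_j$. Hence $b$ and $b'$ have the same signs at all of them, except with probability $O(r^nQ^{-1/(n+1)})=O(1/r)$.

Suppose the signs agree and the event in (3) occurs. Write $p_{\sigma'}$ as a convex combination of these vertices. Rescaling the positive weights gives a zero of $b$ at which $h<0$. So $h$ takes both signs on $F_\sigma(R)$.

Given $C_i$ and $o$, each entry of $\sigma$ is exchangeable with the $r$ further rows of its direction. These $k(r+1)$ rows are distinct except with probability $O(r^2Q/|H|)=O(1/r)$, since $|H|\ge m/\kappa$. When they are distinct, Lemma 3.1 shows that $h$ takes both signs on the faces of only $O(r^{k-1})$ of their $(r+1)^k$ transversals. This proves (3).

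Sum (3) over all positions and over the $O(L)$ relevant powers $\theta$ of $1+\xi$. With probability at least $\kappa^{-5^k}/2$, the rows are distinct, all transversals lie in $T$, and

$$o(p_\sigma)=(1+O(\xi))\,d(o,a)\tag{4}$$

whenever $o,a$ are rows of one direction and $a\in\sigma$. Here $d(o,o)=0$, and for $o\ne a$ the number $d(o,a)>0$ is independent of $\sigma$.

*Step 2: coordinates.* In each direction we choose distinct rows $o,o',a$, a row $o''$, and numbers $\alpha,\alpha'>0$. Writing $\pi(z)=(d(o,z)/\alpha,\ d(o',z)/\alpha')$, we require that:

- $\pi(o),\pi(o'),\pi(a)$ lie in $[0,2]^2$;
- some point of the segment $[\pi(o),\pi(o'')]$ lies in $[0,2]^2$ and forms with $\pi(o),\pi(o')$ a triangle of area at least $1/6$.

For distinct $o,o',a$ put $u=d(o,a)/d(o,o')$ and $v=d(o',a)/d(o',o)$. Suppose $u\ge3/2>v$ for some such triple. Take $\alpha=d(o,a)$, $\alpha'=d(o',o)$ and $o''=a$. The triangle $(0,1),(1/u,0),(1,v)$ has area at least $1/6$.

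Otherwise each $a$ is either *near* $\{o,o'\}$, meaning $u,v<3/2$, or *far* from it, meaning $u,v\ge3/2$. We then use $\alpha=d(o,o')$ and $\alpha'=d(o',o)$.

If in some triple each row is near the other two, then $u,v>2/3$ there, and $o''=a$ works. If not, every triple has exactly one far member, because $u\ge3/2$ prevents $o'$ from being far from $\{o,a\}$.

In this last case some pair $\{o,o'\}$ has both a near row $a$ and a far row $o''$. For otherwise the pairs having far rows would form a graph on five vertices in which every triple spans exactly one edge. Such a graph is a matching, so it has a triple with no edge, a contradiction. The point of $[\pi(o),\pi(o'')]$ with coordinate sum 2 now gives area $1/2$.

Consider the affine map $x\mapsto(o_i(x)/\alpha_i,\ o_i'(x)/\alpha_i')_{i\le k}$. Start from the transversal $(o_1,\dots,o_k)$, change one entry at a time to $o_j'$ or $o_j''$, and take the convex combinations just described. By (4), the resulting $2k+1$ points have affinely independent images. So the map is invertible, and we use it as coordinates.

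Repeat this construction with the $i$th entry held at $a_i$. Write $w$ for the $i$th pair of coordinates and $\omega$ for the others. We obtain a bounded point $q_i$ and a bounded ball $\Omega_i\subset R^{2k-2}$, with radius bounded below in terms of $k$, such that

$$\text{for each }\omega\in\Omega_i,\ F_{\{a_i\}}\text{ contains a point }(w,\omega)\text{ with }|w-q_i|=O(\xi).\tag{5}$$

Thus the $\omega$-part of $\nabla a_i$ is at most $O(\xi)$ times its $w$-part.

*Step 3: common coordinates.* Round $\alpha_i,\alpha_i'$ to powers of $1+\xi$. Round $q_i$, $\Omega_i$ and the direction of the $w$-part of $\nabla a_i$ to accuracy $O(\xi)$, preserving (5). There are $L^{O(1)}$ possible outcomes.

Any particular tuple $(o_i,o_i',a_i)_{i\le k}$ occurs with probability $O(Q^{2k}/|H|^{3k})$. Hence one choice of the $o_i,o_i'$ and of the rounded data serves $m^k/\kappa^{O(1)}$ tuples $(a_1,\dots,a_k)\in T$. Let $A_i$ be the set of their $i$th entries. After scaling and a rational rotation of each pair of coordinates, the $w$-part of $\nabla a$ is $(-t_a,1)$ with $t_a=O(\xi)$. Let $\varphi_a$ be its $\omega$-part.

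For $a,a'\in A_i$ write $a-a'=\psi\cdot(w-q_i)+\ell(\omega)$, where $\ell$ is affine and $|\psi|=|t_a-t_{a'}|$. This function is nonpositive on $F_{\{a\}}$ and nonnegative on $F_{\{a'\}}$. By (5), $|\ell|=O(\xi)|\psi|$ throughout $\Omega_i$, so $|\nabla\ell|=O(\xi)|\psi|$. In particular $t_a=t_{a'}$ forces $a=a'$. The sets are therefore aligned. ∎

Fix aligned sets. Take one member of $A_i$ and two members of every other $A_j$. By (2), the vectors orthogonal to their gradients form a line. It is spanned by a vector $d=e(x_i)+O(\varepsilon)$, which we call an *$i$-edge vector*.

**3.7 Lemma:** *Let $c$ be affine, let $E\subsetneq\{1,\dots,k\}$, and fix a pair $W_j\subseteq A_j$ for each $j\in E$. Each $A_j$ with $j\notin E$ can be divided into $O(L)$ intervals with the following property. For every choice of intervals $I_j$, $j\notin E$, there is an $i\notin E$ such that $\nabla c\cdot d$ does not take both signs as $d$ ranges over the $i$-edge vectors defined by the $W_j$ and members of the $I_j$.*

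*Proof.* For $j\notin E$ put $\Phi_j(\lambda(-t_a,1))=\lambda\varphi_a$ for all real $\lambda$ and all $a\in A_j$. This map is $O(\varepsilon)$-Lipschitz. Extend it coordinatewise to an $O(\varepsilon)$-Lipschitz map on $R^2$. For $j\in E$ let $\Phi_j$ be the linear map given by the same formula for $a\in W_j$. Its norm is $O(\varepsilon)$.

By the contraction principle there are vectors $z_j=(\mu_j,\lambda_j)$ in the coordinate planes with

$$\nabla c=\sum_j\big(z_j+\Phi_j(z_j)\big).$$

The terms with $j\in E$ are orthogonal to $d$. For $j\notin E$ and any $a\in A_j$, the $j$th term equals

$$\lambda_j\nabla a+G_j(a)\,(e(x_j)+O(\varepsilon)),\qquad\text{where }G_j(a)=\mu_j+\lambda_jt_a.$$

Taking $a_j$ among the constraints defining $d$, we get

$$\nabla c\cdot d=G_i(a_i)+O(\varepsilon)\max_{j\notin E}|G_j(a_j)|.$$

The $t_a$ are bounded and $2^{-O(L)}$ apart. So $O(L)$ intervals suffice to make $G_j$ have constant sign, and vary by a factor at most 2, on each interval. Choose $i$ to maximize $\max_{I_i}|G_i|$. ∎

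A *block* is a set of seven members of one $A_i$, numbered in order. Consider a tuple of $k$ blocks, one per direction. It is *complete* if $F_\sigma\neq\emptyset$ for every transversal $\sigma$. For $l\in\{1,\dots,6\}^k$, let $v(l)$ be the common zero of the members numbered $l_i$ and $l_i+1$, $i\le k$. The tuple is *cubical* if every $v(l)$ satisfies all $7k$ constraints.

**3.8 Lemma:** *There is an $s=s(k)$ with the following property. Suppose each direction has $s$ blocks, each wholly preceding the next, and all $s^k$ tuples are complete. Then one of the tuples is cubical.*

*Proof.* Call the members of the blocks rows. By the product Ramsey theorem [9], we may pass to $s'$ blocks per direction, with $s'$ as large as we wish, that are homogeneous in the following sense. Whether $2k$ rows have a unique common zero, and whether a further row is satisfied there, depend only on the directions of the rows, their positions in their blocks, and the relative order of those blocks. Let $\Pi$ be the polyhedron defined by the remaining rows, and put $N=7s'$.

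Let $\sigma$ be a transversal avoiding the first and last blocks. Its face of $\Pi$ is nonempty, and by (2) it is bounded. Suppose that at one of its vertices only one row of some direction is tight. Moving that row to the same position in any other nonextreme block again gives a vertex. This puts $s'-2\ge3$ vertices on a line, which is impossible.

So every vertex of the face has exactly two tight rows per direction. By Lemma 3.5 the face has at least $2^k$ vertices. Each lies on the faces of $2^k$ transversals. Thus $\Pi$ has at least $(N-14)^k$ vertices of this kind.

Identify rows with their ranks. To a vertex $v$ with tight pairs $a_i<a_i'$ assign the open box $\prod_i(a_i,a_i')\subseteq[1,N]^k$. These boxes are disjoint. To see this, let $v'$ have pairs $b_i<b_i'$ with $a_i<b_i'$ and $b_i<a_i'$ for all $i$, and put $u=v-v'$. Feasibility gives

$$\nabla(a_i-b_i')\cdot u\le0\le\nabla(b_i-a_i')\cdot u,\qquad\nabla a_i\cdot u\le0\le\nabla b_i\cdot u.$$

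By (2), every coordinate of $u$ is $O(\varepsilon)|u|$, so $u=0$.

Comparing volumes, all but $O(N^{k-1})$ unit cells occur as boxes. For large $s'$, all $6^k$ cells of some tuple of blocks occur. That tuple is cubical. ∎

Given $\eta>0$, call a pair of constraints *heavy* if it lies in more than $m^{k-1-\eta}$ sets $J$ with $|J|=k+1$ and $F_J\ne\emptyset$.

**3.9 Lemma:** *For every $\eta>0$ there is a $\delta>0$ such that the following holds when $L\le m^\delta$. For all but $O(m^{k-\delta})$ of the $k$-sets $\sigma\subseteq H$, every $c\in H\setminus\sigma$ that meets $F_\sigma$ forms a heavy pair with a member of $\sigma$.*

*Proof.* Suppose not, and choose an offending $c(\sigma)$ for each exceptional $\sigma$. Split $H$ at random into two parts. We retain a constant fraction of the exceptions with $\sigma$ in the first part and $c(\sigma)$ in the second. Lemma 3.6 gives aligned sets in the first part and a set $T\subseteq\prod A_i$ of $m^k/\kappa^{O(1)}$ exceptions.

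Identify each $A_i$ with an initial segment of $\{1,\dots,m\}$. Put $K=\kappa^C$ for a large constant $C$. The exponents written $O(1)$ below do not depend on $C$, and $\delta$ is chosen after $C$.

*Configurations.* An *$h$-configuration* consists of $\sigma\in T$ and blocks $B_1,\dots,B_h$ such that:

- $B_i$ has middle member $\sigma_i$ and lies in a dyadic interval of length $\Delta_i$;
- replacing $\sigma_1,\dots,\sigma_h$ by any members of their blocks gives a tuple of $T$.

We construct lengths $K\le\Delta_i\le m/K$ and families $\mathcal C_h$ of at least $m^k(\Delta_1\cdots\Delta_h)^6/\kappa^{O(1)}$ such configurations, beginning with $\mathcal C_0=T$. Each direction receives an orientation when it is treated. We number $B_i$ in that orientation and let $W_i$ consist of its members 5 and 6.

Let $h<k$. For each member of $\mathcal C_h$, apply Lemma 3.7 to $c(\sigma)$ and $W_1,\dots,W_h$. Refine the resulting partitions into dyadic intervals of length at most $m/K$ that also refine the partitions of the earlier stages. Each partition has $O(K)$ intervals and depends only on $c(\sigma),W_1,\dots,W_h$.

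Discard the configuration if some $\sigma_j$ with $j>h$ lies in an interval shorter than $K$. A discarded configuration is specified by choosing in turn:

1. the constraint $c$, in at most $m$ ways;
2. for $i=1,\dots,h$, the interval and the six other members of $B_i$, in $O(K\Delta_i^6)$ ways;
3. $j$ and $\sigma_j$, in $O(K^2)$ ways;
4. $\sigma$, in $O(m^{k-1-\eta})$ ways, since $\{c,\sigma_j\}$ is not heavy.

For small $\delta$ this is less than half of $\mathcal C_h$.

For each remaining configuration, Lemma 3.7 applied to the intervals containing $\sigma$ gives a direction and an orientation in which $c(\sigma)$ is nonincreasing. Keep a fraction $\Omega(1/\log m)$ that agree on the direction, the orientation and the length of that interval. Rename the direction $h+1$ and call the length $\Delta_{h+1}$.

Group the configurations that differ only in $\sigma_{h+1}$ and have it in the same interval. There are $O(m^k(\Delta_1\cdots\Delta_h)^6/\Delta_{h+1})$ groups. Their average size is at least $\Delta_{h+1}/\kappa^{O(1)}\ge14$. Any seven members of a group form an $(h+1)$-configuration extending the middle one. By convexity, these give a family $\mathcal C_{h+1}$ of the required size.

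*No member of $\mathcal C_k$ is cubical.* Suppose one is, and consider the polyhedron of its $7k$ constraints. Take a transversal of members numbered between 2 and 6. Its face is the convex hull of the $2^k$ points $v(l)$ on it, because every edge of the face at one of these points ends at another.

Write $c(l)$ for the value of $c(\sigma)$ at $v(l)$. By (2), increasing $l_i$ moves $v(l)$ along an $i$-edge vector in the chosen orientation. The partitions are nested, so for every $i$,

$$c(l)\text{ is nonincreasing in }l_i\text{ whenever }l_1=\dots=l_{i-1}=5.$$

Since $c(\sigma)$ meets $F_\sigma$, we have $c(l)\le0$ for some $l\in\{3,4\}^k$. Raising $l_1,l_2,\dots$ to 5 in turn gives $c(5,\dots,5)\le0$. For every $l\in\{5,6\}^k$ we then have

$$c(l)\le c(5,l_2,\dots,l_k)\le\dots\le c(5,\dots,5)\le0.$$

Thus $c(\sigma)$ vanishes on all of $F_{\sigma'}$, where $\sigma'\in T$ is the transversal of sixth members. But this face has dimension $k$ and $c(\sigma)\notin\sigma'$, a contradiction.

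*Some member of $\mathcal C_k$ is cubical.* In direction $i$, sample a dyadic interval of length $\Delta_i$ and then seven of its elements. The family $\mathcal C_k$ has probability at least $\kappa^{-O(1)}$. Take $s$ samples per direction. By Lemma 3.3, all $s^k$ tuples lie in $\mathcal C_k$ with probability at least $\kappa^{-O(1)}$. Two samples of one direction share an interval with probability at most $ks^2/K$, which is smaller when $C$ is large. Lemma 3.8 now gives a cubical member, a contradiction. ∎

## 4. The Procedure

We use small positive constants $\alpha,\eta,\delta,\mu,\zeta$. They are chosen in this order, each small in terms of $k$ and its predecessors, with $\delta$ as in Lemma 3.9.

**4.1: Reduction to a system.** Let $J$ be a set of constraints with independent gradients. If $f$ has a unique stationary point on their common zero set, call it the *candidate* of $J$.

On a nonempty polytope some candidate is a minimizer [18]. Indeed, if a minimizer is not a candidate, then $f$ is constant along a line through it in its face. Moving along that line makes another constraint tight. At most $n$ such moves reach a candidate.

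Add the constraints $x_i+\Lambda$ for $i\le n$, and $\Lambda-\sum x_i$, as $H_0$. Let $m$ now count all constraints. Replace each $h$ by $h+\beta\rho_h$, with independent uniform $\rho_h\in\{1,\dots,m^{n+3}\}$.

Candidates have the form $u+\Lambda v+\beta w$ with $O(L)$-bit vectors $u,v,w$. Their feasibility and the order of their values are determined by signs of polynomials $p(\Lambda,\beta)$ of degree at most 2 with $O(L)$-bit coefficients. Choose $\Lambda_0=2^{O(L)}$ so that each $p(\Lambda,0)$ has constant sign for $\Lambda\ge\Lambda_0$. Then choose $\beta_0=2^{-O(L)}$ so that each $p(\Lambda_0,\beta)$ has constant sign for $0<\beta\le\beta_0$. Neither choice depends on the $\rho_h$.

At $(\Lambda_0,\beta_0)$, a given set of at most $n+1$ constraints with dependent gradients has a common zero with probability at most $m^{-n-3}$. So with probability $1-O(m^{-2})$ we have a system $H$.

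If $P(H)$ is empty, no candidate is feasible at $(\Lambda,0)$ for any $\Lambda\ge\Lambda_0$, and (1) is infeasible. Otherwise an optimal candidate for $P(H)$ remains optimal as $\beta$ decreases. It is also optimal at $\beta=0$, since the perturbation only enlarges the polytope. Hence $u+\Lambda v$ solves the truncated problem for every $\Lambda\ge\Lambda_0$.

The polynomial $f(u+\Lambda v)$ is therefore nonincreasing on this range. If it is constant, $u+\Lambda_0v$ solves (1). If not, $\{u+\Lambda v:\Lambda\ge\Lambda_0\}$ is the required halfline.

It remains to minimize $f$ over $P(H)$. If $L>m^\zeta$, enumerate the faces [4] and test each candidate against the facets of its face. This takes time $O(m^k)L^{O(1)}\le O(m^{k-\zeta})L^{O(1)}$. So assume $L\le m^\zeta$, and let $\tilde O$ hide factors $m^{O(\zeta)}$.

**4.2: A sample.** Put $M=m^\mu$. Let $R$ contain $H_0$, and each other constraint independently with probability $1/M$. With probability at least $0.99$:

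(a) $|R|=O(m/M)$;

(b) every point of $P(R)$ violates $O(M\log m)$ constraints;

(c) for $j=k-1$ and $j=k$, the polytopes $F_J(R)$ with $J\subseteq H$, $|J|=j$, have $O(m^kM^{j-k})$ vertices in total.

For (b), use a union bound over the at most $m^n$ possible vertices, and then Carathéodory's theorem. For (c), a given point is at most $M^j$ times as likely to be a vertex of $F_J(R)$ as of $P(R)$. Now use Lemma 3.1 and Markov's inequality. Fix such an $R$.

We shall transfer bounds by the following observation. Let $U$ contain each constraint independently with probability $M^{-2}$. Fix at most $k+2$ constraints and $O(1)$ points of $P(R)$ satisfying them. By (b),

$$\Pr[\text{the constraints lie in }U\text{ and the points lie in }P(R\cup U)]\ge\tfrac12M^{-2k-4}.\tag{6}$$

We say *few* for at most $M^{O(1)}m^{k-\delta}$.

**4.3: Queries.** Divide each of $H$ and $R$ into $m^\zeta$ groups, and apply Lemma 3.4(i) to each group. This takes time $O(m^{k-\zeta/2})L^{O(1)}$ and gives separation oracles with query time $\tilde O(1)$. By Lemma 3.4(iii), we can test any $F_J$ or $F_J(R)$ for emptiness and walk its graph at cost $\tilde O(1)$ per vertex.

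For each vertex of $P(R)$, list the violated constraints, divide them into groups of size $M^\alpha$, and apply Lemma 3.4(ii) to each group. For small $\alpha$ the total cost is $\tilde O((m/M)^kM^{3/2})$.

A constraint violated at a point of $P(R)$ is violated at one of the vertices in its convex decomposition. Thus, given $O(1)$ rational points of $P(R)$, we can count or sample the constraints that are violated at one of them and satisfy a condition of bounded complexity. Duplicates are avoided by counting each constraint only at the first vertex where it is violated. Such a *local query* takes time $\tilde O(M^{1-\alpha})$.

**4.4: A graph on the constraints.** The *weight* of a pair is the number of $(k+1)$-sets $J\subseteq H$ containing it with $F_J(R)\ne\emptyset$. By (6) and Lemma 3.1, each constraint lies in at most $M^{O(1)}m^{k-1}$ such sets.

For each $a$, draw $m^{2\eta}$ random $k$-sets $\sigma\ni a$ and list the constraints meeting $F_\sigma(R)$. Each of them is tight or violated at a vertex of $F_\sigma(R)$. By (b) and (c), the expected total cost is $\tilde O(m^{1+2\eta}M)$.

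By Chernoff's bound, with high probability the observed frequencies give a graph $\Gamma$ that contains every pair of weight above $m^{k-1-\eta}$ and no pair of weight below half of this. Its degrees are at most $g=m^{2\eta}$.

Call a $k$-set $\sigma$ *dominated* if every other constraint meeting $F_\sigma(R)$ is adjacent to a member of $\sigma$. Heavy pairs of $R\cup U$ are edges of $\Gamma$. So Lemma 3.9 applied to $R\cup U$, together with (6), shows that few $k$-sets are not dominated. Also, few $k$-sets have two members within distance 5 in $\Gamma$.

**4.5: Most faces are cubes.** Call a set *spread* if its members have pairwise distance at least 4. For a spread $k$-set $\sigma$, give color $i$ to the neighbors of its $i$th member. Cubes are understood with respect to this coloring.

*Claim. If $R\subseteq S\subseteq H$, then the faces $F_\sigma(S)$ with $\sigma\subseteq S$ spread that are not cubes have few vertices in total.*

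Fix a generic linear function. At a vertex of $P(S)$, express its gradient in terms of the tight constraints. Let $J^+$ and $J^-$ be those with positive and negative coefficients. The vertex is the unique minimizer on $F_{J^-}(S)$ and the unique maximizer on $F_{J^+}(S)$, so either set determines it.

Hence all but few vertices are *regular*, meaning that $|J^+|=|J^-|=k$, that $J^-$ is dominated, and that neither set has two members within distance 5. At a regular vertex, $\Gamma$ matches $J^+$ with $J^-$. The spread $k$-sets of tight constraints are then exactly the $2^k$ transversals of this matching.

Let $V$ be the number of regular vertices. The sets $J^-$ give at least $V$ spread faces. The number of incidences between vertices and spread faces exceeds $2^kV$ by few. All but few spread faces have only regular vertices. By Lemma 3.5, each of those has at least $2^k$ vertices, with equality only for cubes. So the number of cubes falls short of $V$ by few, and few incidences remain for the other faces. This proves the claim.

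Call $\sigma$ *good* if it is spread and $F_\sigma(R\cup\{c,c'\})$ is empty or a cube for all $c,c'\in H$. For a spread $\sigma$, a failure is witnessed by one improperly colored vertex or by $2^k+1$ vertices. By (6) and the claim for $R\cup U$, few $k$-sets are not good.

Let $\sigma$ be good and let $X=F_\sigma(R)$ be nonempty. Then:

(G1) Every constraint outside $\sigma$ that meets $X$ has a color. Two constraints of the same color have no common zero in $X$.

(G2) A constraint outside $R\cup\sigma$ that meets $X$ and has color $i$ is positive on one facet of color $i$ and negative on the other.

Property (G1) follows from the definition. Property (G2) follows from (G1), since those two facets contain all vertices of $X$.

**4.6: Tables and direct inspection.** Let $N_r(b)$ be the ball of radius $r$ about $b$ in $\Gamma$. For each $b_0$, form all pairs $(b,S)$ with $b\in N_1(b_0)$ and $S$ a simplex in a triangulation of $F_{\{b\}}(N_2(b_0))$. Preprocess them by Lemma 3.4(ii), and call the result the *table* of $b_0$. All tables together cost $\tilde O(mg^{O(1)})$.

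A set of at most $n$ constraints with no spread $k$-subset is covered by $k-1$ balls of radius 3. Test the candidates of all $m^{k-1}g^{O(1)}$ such sets, and record the feasible ones. It remains to minimize over the faces $F_\sigma$ with $\sigma$ spread.

To *inspect* such a face, list its vertices and test the candidates of all subsets of their tight sets. By the claim in 4.5, inspecting $N$ distinct faces costs $\tilde O(N+M^{O(1)}m^{k-\delta})$. Inspect the $O((m/M)^k)$ faces with $\sigma\subseteq R$.

**4.7: Batches.** For each $(k-1)$-set $\tau$ with $F_\tau\ne\emptyset$, find a point $p\in F_\tau$. For each vertex $\omega$ of $F_\tau(R)$, define the *batch* $\mathcal B$ to consist of those $b$ for which $b(\omega)<0$ and $\omega$ is the lexicographically first minimizer of $b$ on $F_\tau(R)$.

Membership is decided by $\omega$ and its $k+1$ neighbors, so local queries apply. Every nonempty $F_{\tau+b}$ with $b\notin R\cup\tau$ occurs in exactly one batch of $\tau$. By (c) there are $O(m^k/M)$ batches. Write $X_b=F_{\tau+b}(R)$, and treat each nonempty batch as follows.

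(i) Find a member $b_0$ whose zero on the segment from $\omega$ to $p$ is nearest to $p$. Repeatedly sampling a better member does this in $O(\log m)$ local queries with high probability. Compute $X_{b_0}$, abandoning the batch if it has more than $2^k$ vertices. Let $\mathcal B'$ consist of the members that meet $X_{b_0}$.

For $b\in\mathcal B\setminus\mathcal B'$ the face $F_{\tau+b}$ is empty. Indeed, $b>0$ on $X_{b_0}$ by the choice of $b_0$. But a segment from $\omega$ to a point of $F_{\tau+b}$ would meet $X_{b_0}$ at a point where $b\le0$.

(ii) Check that $\mathcal B'\subseteq N_1(b_0)$ by counting $\mathcal B'$ with a local query, and counting $\mathcal B'\cap N_1(b_0)$ with Lemma 3.4(ii), prepared for $N_1(b_0)$ along with the table. Abandon the batch if the counts differ.

(iii) Let $Z$ initially consist of the constraints defining facets of $X_{b_0}$. Minimize $f$ over

$$Y=\bigcup_{b\in\mathcal B'}F_{\tau+b}\big(Z\cup N_2(b_0)\big).$$

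This set contains every face of the batch. If $Y$ is empty, the batch is finished.

Otherwise let $x$ be a minimizer, belonging to the term $b$. Abandon the batch unless $X_b$ has at most $2^k$ vertices and contains $x$. Any constraint violated at $x$ is then violated at one of these vertices, so a local query can sample one uniformly. If there is none, record $x$ and finish the batch. Otherwise add the sampled constraint to $Z$ and repeat. Abandon the batch after $C\log m$ rounds, where $C$ is a large constant.

Each minimization takes time $\tilde O(1)$. Triangulate $P(Z)$ into $(\log m)^{O(1)}$ simplices $S'$. For a threshold $\theta$, the condition on $(b,S)$ that

> $b\in\mathcal B'$, and some point of $S\cap S'$ on which $\tau$ vanishes has $f<\theta$

has bounded complexity. Sample such a pair from the table, lower $\theta$ to its exact minimum, and repeat. With high probability this ends after $O(\log m)$ samples.

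(iv) If the batch is abandoned, list its members and inspect every $F_{\tau+b}$ with $\tau+b$ spread.

The best point recorded in 4.6 and 4.7 minimizes $f$ over $P(H)$. If no point is recorded, $P(H)$ is empty.

**4.8: Few batches are abandoned.** In all but few batches, every $\tau+b$ is good. Consider such a batch, and let the members of $\tau$ correspond to the colors below $k$.

Each $b\in\mathcal B'\setminus\{b_0\}$ has a color in $X_{b_0}$. Since $\tau+b$ is spread, this color is $k$. So $b$ is adjacent to $b_0$, and the tests in (i) and (ii) succeed. Likewise $b_0$ has color $k$ in $X_b$.

By (G2), the set $X_b\cap X_{b_0}$ meets every facet of color below $k$ in either cube. These facets are therefore defined by the same constraints in both cubes, and those constraints lie in $Z$. The constraints for the two facets of $X_b$ of color $k$ lie in $N_2(b_0)$. Thus the term $b$ of $Y$ is contained in $X_b$, and the containment test in (iii) succeeds.

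It remains to count rounds. Put $X=\bigcup_{b\in\mathcal B'}X_b$, which is connected. A constraint $c$ violated at $x$ lies outside $R\cup\tau\cup N_2(b_0)$. If $c$ does not meet $X$, it is negative on all of $X$, and adding it makes $Y$ empty.

Otherwise $c$ has a color $i<k$. By (G2) it meets $X_{b_0}$, and hence every $X_b\cap X_{b_0}$. So its zero set in $X$ is connected. Take two such constraints that have the same color and are negative on the same facet. By (G1), each has constant nonzero sign on the zero set of the other. Hence their negative regions in $X$ are nested.

These constraints therefore form at most $2(k-1)$ chains, each ordered from strongest to weakest. In each chain, those violated at $x$ form an initial segment preceding all members of $Z$ in that chain. With probability at least $1/2$, the sampled constraint halves the number of members of its chain that precede $Z$. So $C\log m$ rounds suffice for all these batches with high probability.

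**4.9: The running time.** Lemma 3.4(i) costs $O(m^{k-\zeta/2})L^{O(1)}$. Since $k\ge2$, all other steps together cost

$$\tilde O\big(m^kM^{-\alpha}+m^kM^{-1/2}+m^{k-1}g^{O(1)}+M^{O(1)}m^{k-\delta}\big).$$

The exponents $O(1)$ depend only on $k$. By the order in which the constants were chosen, this is also $O(m^{k-\zeta/2})$. Stopping at a sufficiently large constant multiple of the total bound gives Theorem 1.1 with $\gamma=\zeta/2$. ∎

**4.10: Polynomial constraints.** For Theorem 1.2 put $f=\max_jq_j$, and let all constants depend also on the number and degrees of the $q_j$. We use a standard fact [2]. For a semialgebraic set of bounded complexity with $O(L)$-bit data, one can compute a point in each connected component in time $L^{O(1)}$. These points are algebraic, of bounded degree and with $O(L)$-bit descriptions.

On the zero set of $J$, the values of $f$ at local minima form a countable semialgebraic set, and hence a finite set of bounded size. As candidates of $J$, take one point in each component of the corresponding level sets.

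Consider a minimizer of $f$ on a polytope whose tight set $J$ is maximal. Its entire component is feasible, since otherwise the component would contain a minimizer with a further tight constraint. So some candidate is a minimizer. The same argument, applied to components of $\{f\le0\}$, shows that a solvable instance has a solution of norm $2^{O(L)}$. We may therefore truncate as in 4.1.

The minimum of $f$ on the truncated polytope, if that polytope is nonempty, is either nonpositive or at least $2^{-O(L)}$. A sufficiently small perturbation $\beta=2^{-O(L)}$ preserves emptiness and changes this minimum by at most $2^{O(L)}\beta$. So the perturbed minimum decides the instance.

Steps 4.2–4.9 use $f$ only through its candidates and through formulas of bounded complexity. They therefore compute this minimum within the stated time, which proves Theorem 1.2. ∎
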